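\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Value of Adaptivity in Multi-Object Search Problems\\ with Entropy Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a noisy sensor searches for one object, the best possible reduction in posterior entropy equals a channel capacity, and it can be attained without adapting to the observations. With several objects, adaptation can help. In this paper we study how large the improvement can be. We consider $k$ stationary objects with independent locations, and a memoryless sensor that divides the domain into $K$ regions at each stage. Our main result concerns additive sensors, which report a sum of region-dependent object signatures plus independent noise, in an abelian group. We assume that the priors have disjoint supports or that the objects are identical. We show that adaptivity improves the entropy reduction by a factor of at most $3$ if there is no noise, and at most $10$ if the noise is Gaussian, for all signatures, dimensions, horizons, $k$ and $K$. For an arbitrary noise distribution the factor is at most $\min\{K,\ 4\ln k+10,\ 15\ln\ln 2K+90\}$. Without additivity, for priors with disjoint supports and unrestricted $K$, the supremum of the factor is exactly $k$. In that setting a pair of sensors can also be almost $k$ times as informative as the sum of its members. The same statements hold for the gain from feedback in the sum capacity of multiple-access channels with finite input alphabets.
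\end{abstract}

\section{Introduction}

Many sensing tasks involve several objects at once: emitters in a surveillance area, particles in a microscope image, or defective items in a pooled sample. Each measurement then mixes contributions from all the objects. An adaptive policy must track a joint posterior distribution whose dimension grows with the number of objects, whereas a non-adaptive policy can be prepared in advance and executed in parallel. It is therefore important to know how much is lost by not adapting.

For a single object and an entropy objective, nothing is lost. Jedynak, Frazier and Sznitman \cite{JFS} solved this problem for a Boolean sensor, and Tsiligkaridis, Sadler and Hero \cite{TSH} treated teams of such sensors. Ding and Casta\~n\'on \cite{DC} allowed sensors with many regions and general error models. They showed that the optimal entropy reduction per stage is a channel capacity, and that the problem for a team separates into single-sensor problems. They listed multiple objects as a direction for future work. They expected the exact structure to be lost there, and asked for performance bounds and for approximate policies based on them.

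The closest result on several objects is due to Han, Rajan, Frazier and Jedynak \cite{HRFJ}. Their sensor reports, without error, how many of $k$ objects lie in one chosen set. They proved that a non-adaptive policy is within a factor of two of optimal, by comparing it with the bound $\ln(k+1)$ on the entropy of one answer. Comparisons of this kind do not survive noise. With Gaussian noise of variance $k^2$, for instance, a suitable joint posterior would yield a constant amount of information in one measurement, while non-adaptive policies obtain only $O(1/k)$.

The same question arises in information theory, because the objects act as the senders of a multiple-access channel and adaptivity acts as feedback. Gaarder and Wolf \cite{GW} showed that feedback can increase the capacity of such a channel. Thomas \cite{Thomas} proved that it can at most double the sum capacity under white Gaussian noise and average power constraints, for any number of senders. This was extended to colored noise in \cite{PC,Ordentlich} and refined for symmetric senders in \cite{SGK,Kramer}. These arguments rely on the optimality of Gaussian inputs. They do not apply when the inputs are confined to prescribed finite sets, as they are in search, or when the noise is not Gaussian. For general channels the cut-set bound gives a factor of $k$. We know of no earlier bound of smaller order that covers all additive channels, even without noise.

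In this paper we prove such bounds. An \emph{additive sensor} reports a sum of object signatures plus independent noise. The signatures are arbitrary elements of an abelian group and depend on the regions that contain the objects. For objects whose priors have disjoint supports, and also for identical objects, we show that adaptivity gains a factor of at most $3$ without noise and at most $10$ with Gaussian noise. For every other noise distribution it gains $O(\min\{\ln k,\ln\ln 2K\})$, where $K$ is the number of regions, and at most $2$ when $K=2$. The bounds hold at every horizon and extend to teams of additive sensors with independent noises. We do not know whether an absolute constant suffices for arbitrary noise.

We then show that some structural assumption is needed. For general error models and priors with disjoint supports, the factor $k$ is best possible. The decoupling of sensor teams found in \cite{DC} fails by the same factor, and by no more.

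Our proofs build on several known ideas. We average cut-set bounds over subsets of senders, as Thomas did, and we condition on random subsets of variables, as in correlation rounding \cite{Montanari,RT}. We also use the submodularity of the entropy of independent sums \cite{KV,Madiman}. For arbitrary noise we use the dependence balance argument of Hekstra and Willems \cite{HW} with an auxiliary observation; see also \cite{GK}. We choose that observation so that the posterior satisfies an entropic Brascamp--Lieb inequality \cite{CCE,Nair}, a property closely related to entropic independence \cite{AJKPV}. The main step is to show that this property limits the information in a noisy sum. Our example with gain $k$ adapts the random erasure patterns that Noorzad, Effros, Langberg and Ho \cite{NELH} used to study cooperation between two senders.

Section~\ref{sec:model} formulates the problem and gives two bounds that hold for every sensor. Section~\ref{sec:additive} contains the main result on additive sensors. Section~\ref{sec:team} treats teams and general error models, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

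\section{Multi-Object Single-Sensor Search with Noise}\label{sec:model}

\subsection{The Multi-Object Model}

Logarithms are natural, and $[K]=\{1,\ldots,K\}$. There are $k\ge2$ stationary objects in a compact set $\mathcal X\subset\mathbb R^d$, and $k$ is known. Their locations $X=(X_1,\ldots,X_k)$ are independent and have densities with finite differential entropy.

A \emph{sensing mode} is a measurable partition of $\mathcal X$ into $K\ge2$ labeled regions. At stage $n$, let $Z_{n,i}\in[K]$ be the label of the region that contains $X_i$, and let $Z_n=(Z_{n,1},\ldots,Z_{n,k})$. The sensor returns an observation $Y_n$ in a standard Borel space. Given $X$ and the past, $Y_n$ has distribution $f_{Z_n}$. The family $(f_z)_{z\in[K]^k}$ is the \emph{error model}.

A policy chooses the mode at stage $n$ as a measurable function of $Y^{n-1}=(Y_1,\ldots,Y_{n-1})$. It is \emph{non-adaptive} if the modes do not depend on the observations. If $p_n$ is the joint posterior density after $n$ stages, the expected reduction in differential entropy is
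\[
H(p_0)-E[H(p_N)]=I(X;Y^N).
\]
The best reduction per stage, over all policies $\pi$ and all horizons, is
\[
\varphi^*=\sup_{N\ge1}\ \sup_\pi\ \frac1N\,I(X;Y^N).
\]

An \emph{operating point} is a distribution $u$ on $[K]^k$, with marginals $u_1,\ldots,u_k$. We write $\varphi(u)=I(Z;Y)$, where $Z\sim u$ and $Y\sim f_Z$. We consider two settings, each with its own benchmark $\varphi^0$.
\begin{itemize}
\item \emph{Separated objects.} The priors are supported on disjoint sets, so each object can be labeled by its own rule. We set $\varphi^0=\max\varphi(u_1\otimes\cdots\otimes u_k)$, the maximum over product distributions.
\item \emph{Identical objects.} The objects have a common prior and, for the additive sensors defined below, a common signature. We set $\varphi^0=\max_{\bar u}\varphi(\bar u\otimes\cdots\otimes\bar u)$.
\end{itemize}
The following fact is the usual analysis of the dyadic policy \cite{JFS,HRFJ}.

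\begin{proposition}\label{prop:nonadaptive}
In both settings, the largest entropy reduction achieved in $N$ stages by a non-adaptive policy is $N\varphi^0$.
\end{proposition}

Thus $\varphi^*/\varphi^0$ measures the value of adaptivity. For separated objects, $\varphi^0$ is the sum capacity without feedback of the multiple-access channel $(f_z)$. Every feedback code for that channel is a search policy, because the message of sender $i$ can be taken to be a function of $X_i$. By Fano's inequality, the sum capacity with feedback is at most $\varphi^*$. Our upper bounds on $\varphi^*/\varphi^0$ therefore bound the gain from feedback. The policies in our examples are zero-error feedback codes, so the lower bounds carry over as well.

\subsection{Upper Bounds for Adaptive Policies}

The inequality $\varphi^*\le\max_u\varphi(u)$ ignores the fact that dependence between the objects must first be created by measurements. We use two bounds that account for this. For $0\le a\le k$ let
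\[
\varphi_a(u)=E_A\big[I(Z;Y\mid Z_{A^c})\big],
\]
where $A$ is a uniformly chosen subset of $[k]$ of size $a$, and $Z_B=(Z_i)_{i\in B}$. The first bound is an averaged form of the standard cut-set bound.

\begin{proposition}[Cut-Set Bound]\label{prop:cutset}
For every error model and all weights $w_0,\ldots,w_k\ge0$,
\[
\Big(\sum_a w_a\frac ak\Big)\varphi^*\le\max_u\sum_a w_a\varphi_a(u).
\]
In particular, $\varphi^*\le k\varphi^0$ for separated objects.
\end{proposition}

The second bound restricts the maximization to weakly dependent operating points.

\begin{definition}
An operating point $u$ is \emph{$\kappa$-independent} if
\[
\sum_{i=1}^k I(Z_i;U)\le\kappa\, I(Z;U)
\]
for every random variable $U$ jointly distributed with $Z\sim u$.
\end{definition}

Product distributions are $1$-independent, and every distribution is $k$-independent.

\begin{proposition}[Reduction to Weakly Dependent Operating Points]\label{prop:kappa}
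For every error model and every $\kappa>1$,
\[
\varphi^*\le\frac{\kappa}{\kappa-1}\,\sup\{\varphi(u):u\text{ is $\kappa$-independent}\}.
\]
\end{proposition}

The posteriors of an actual policy need not be $\kappa$-independent. The proof supplies additional observations that make them so. These observations use up dependence, which only the real measurements can create, and so the information that they carry is limited.

\section{Multi-Object Search with Additive Sensors}\label{sec:additive}

\subsection{The Additive Sensor Model}

Let $\mathbb G$ be a Polish abelian group, such as $\mathbb R^D$, $\mathbb Z^D$ or a finite abelian group. A sensor is \emph{additive} if
\[
Y_n=\sum_{i=1}^k v_i(Z_{n,i})+W_n .
\]
Here $v_i:[K]\to\mathbb G$ is the \emph{signature} of object $i$. The $W_n$ are independent copies of a $\mathbb G$-valued noise $W$, and they are independent of $X$. For identical objects, $v_1=\cdots=v_k$.

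Taking $v_i(z)$ to be the $z$-th unit vector gives a sensor that returns noisy counts for the $K$ regions. Vectors in $\mathbb R^D$ describe an array in which each region has its own response. Finite groups describe parity measurements. The sensor of \cite{HRFJ} has $K=2$, signatures in $\{0,1\}$, and $W=0$.

\subsection{Near-Optimality of Non-Adaptive Policies}

\begin{theorem}[Value of Adaptivity for Additive Sensors]\label{thm:main}
Consider an additive sensor with $K$ regions, and $k$ objects that are either separated or identical.
\begin{enumerate}
\item[(a)] If $W=0$, then $\varphi^*\le3\,\varphi^0$.
\item[(b)] If $\mathbb G=\mathbb R^D$ and $W$ is Gaussian, with any covariance, then $\varphi^*\le10\,\varphi^0$.
\item[(c)] For every distribution of $W$,
\[
\varphi^*\le\min\big\{K,\ \ 4\ln k+10,\ \ 15\ln\ln 2K+90\big\}\;\varphi^0 .
\]
\end{enumerate}
\end{theorem}

We derive the theorem from one lemma and three propositions. For a finitely valued $S$ in $\mathbb G$, put
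\[
J_W(S)=I(S;S+W),
\]
where $S$ and $W$ are taken to be independent. Thus $\varphi(u)=J_W(\sum_i v_i(Z_i))$. The lemma adds to the noise the signal of $k$ fictitious independent objects. This loses at most $\varphi^0$, and afterwards each single object is hard to observe.

\begin{lemma}\label{lem:reference}
Let $\tilde Z_1,\ldots,\tilde Z_k$ have arbitrary distributions $\tilde u_1,\ldots,\tilde u_k$ on $[K]$. There is a finitely valued $S^*$, independent of everything else, such that $W^*=W+S^*$ and $\delta_i=J_{W^*}(v_i(\tilde Z_i))$ satisfy
\[
J_W(S^*)\le\varphi^0,\qquad \sum_{i=1}^k\delta_i\le\varphi^0,\qquad J_W(S)\le\varphi^0+J_{W^*}(S)
\]
for every finitely valued $S$.
\end{lemma}

The first proposition applies when a second copy of the noise does limited harm.

\begin{proposition}\label{prop:divisible}
Let $W'$ be an independent copy of $W$, and let $c$ be a positive integer. If $J_W(S)\le c\,J_{W+W'}(S)$ for every finitely valued $S$, then $\varphi^*\le c(2c+1)\varphi^0$.
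\end{proposition}

Without noise we can take $c=1$. With Gaussian noise we can take $c=2$. Indeed, we may assume that the mean is zero, and then the average of two independent observations with noise $W+W'$ is an observation with noise $W$. This gives (a) and (b).

For general noise no such $c$ need exist, and we turn to Proposition~\ref{prop:kappa}. The next statement is the central step.

\begin{proposition}[Information in Weakly Dependent Sums]\label{prop:weak}
Let the noise be arbitrary, and let $u$ be $\kappa$-independent with $\kappa=1+1/(L+1)$.
\begin{enumerate}
\item[(i)] If $L=\ln 2k$, then $\varphi(u)\le(1+e)\varphi^0$.
\item[(ii)] If $L=\ln(64\ln 2K)$, then $\varphi(u)\le(1+5e)\varphi^0$.
\end{enumerate}
\end{proposition}

For this choice $\kappa/(\kappa-1)=L+2$. The last two bounds in (c) follow, because for $k,K\ge2$
\[
(1+e)(2+\ln2k)\le4\ln k+10,\qquad (1+5e)\big(2+\ln(64\ln2K)\big)\le15\ln\ln2K+90 .
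\]
The remaining bound in (c) comes from a symmetrization.

\begin{proposition}\label{prop:uniform}
For arbitrary noise, $\varphi^*\le K\varphi(u^{\rm unif})$, where $u^{\rm unif}$ is uniform on $[K]^k$.
\end{proposition}

For $K=2$, this extends the factor-two guarantee for the dyadic policy in \cite{HRFJ} to all signatures and all additive noise. The policy does not depend on either of them.

\subsection{An Example in Which Adaptivity Doubles the Rate}

We do not claim that the constants in Theorem~\ref{thm:main} are best possible. However, no bound for arbitrary noise that is independent of $K$ can be smaller than $2$.

\begin{proposition}\label{prop:two}
For two separated objects, the supremum of $\varphi^*/\varphi^0$ over additive sensors with $\varphi^0>0$, with $K$ unrestricted, is $2$.
\end{proposition}

In the example, the noise hides the label of a single object but exposes a label that two objects share. This also shows why Proposition~\ref{prop:weak} needs $\kappa<2$.

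\section{Multi-Sensor Search and General Error Models}\label{sec:team}

Suppose that $M$ sensors measure simultaneously at each stage. Each uses its own partition, and their observations are conditionally independent given the labels. The team is then a single sensor whose regions are the intersections of its members' regions. Let $\varphi^{(m)*}$ and $\varphi^{(m)0}$ be the adaptive and non-adaptive rates of sensor $m$ used alone, and let $\varphi^*$ and $\varphi^0$ be those of the team.

Conditional independence gives $\varphi^0\le\sum_m\varphi^{(m)0}$. Equality is attained by labels that are independent across the sensors. So the non-adaptive problem decouples for any number of objects. For one object and Boolean sensors, Ding and Casta\~n\'on \cite{DC} showed that the adaptive problem decouples too. For additive sensors this remains approximately true with several objects.

\begin{corollary}\label{cor:team}
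Consider separated or identical objects, and $M$ additive sensors with independent noises and at most $K$ regions each. Then
\[
\sum_m\varphi^{(m)0}\le\varphi^*\le\Gamma\sum_m\varphi^{(m)0},
\]
where $\Gamma$ is the factor in Theorem~\ref{thm:main}(c). One can take $\Gamma=3$ if all the sensors are noiseless, and $\Gamma=10$ if all the noises are Gaussian.
\end{corollary}

The factor $\Gamma$ does not depend on $M$. Without additivity the situation is very different.

\begin{theorem}[Value of Adaptivity for General Sensors]\label{thm:general}
Consider $k\ge2$ separated objects. Every team satisfies
\[
\varphi^*\le k\varphi^0\le k\sum_m\varphi^{(m)*}.
\]
For every $\eta>0$ there are two sensors with finitely many regions and deterministic, finitely valued observations whose team satisfies
\[
\varphi^*\ge(k-\eta)\big(\varphi^{(1)*}+\varphi^{(2)*}\big),\qquad \varphi^0>0 .
\]
Consequently, the supremum of $\varphi^*/\varphi^0$ over all sensors with $\varphi^0>0$, with $K$ unrestricted, is exactly $k$.
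\end{theorem}

The first sensor in this pair reveals all the labels, but only when they form one of a sparse set of patterns. The second reveals little, but it indicates how to relabel the regions so that such a pattern occurs. In the language of channels, the supremum of the factor by which feedback multiplies the sum capacity of a $k$-sender channel is $k$. Moreover, the feedback sum capacity of two parallel channels can be almost $k$ times the sum of their separate feedback sum capacities.

\section{Conclusion}\label{sec:conclusion}

We compared adaptive and non-adaptive search for several independent objects under an entropy objective. For general sensors and separated objects, adaptivity can gain a factor close to the number of objects, and teams are far from decoupling. For additive sensors with separated or identical objects, a non-adaptive policy designed for each sensor separately is close to optimal. It is within a constant factor when the noise is absent or Gaussian, and within a factor $O(\min\{\ln k,\ln\ln2K\})$ in general.

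The main question left open is whether an absolute constant holds for all additive noise. By Proposition~\ref{prop:two} it would have to be at least $2$. It would also be useful to apply Proposition~\ref{prop:kappa}, which does not require additivity, to sensors with signal-dependent noise, such as photon counters.

\section*{Appendix}

We use the following elementary facts, and their conditional versions.
\begin{itemize}
\item[(F1)] If $Y,Y'$ are conditionally independent given $Z$, then $I(Z;Y,Y')\le I(Z;Y)+I(Z;Y')$.
\item[(F2)] If $T\to Z\to Y$ is a Markov chain, then $I(Z;Y\mid T)\le I(Z;Y)$.
\item[(F3)] If $W_1,W_2$ are independent, then $J_{W_1+W_2}(S)\le J_{W_1}(S)$.
\item[(F4)] If $S,S',W$ are independent, then $J_W(S+S')=J_{W+S'}(S)+J_W(S')$. In particular, $J_W(S')\le J_W(S+S')$.
\end{itemize}
The identity in (F4) is the chain rule for $I(S,S';S+S'+W)$. For an additive sensor and $Z\sim u$, we write $V_i=v_i(Z_i)$ and $S_A=\sum_{i\in A}V_i$. We abbreviate $A\cup\{i\}$ to $A+i$. All noise variables are independent of $Z$.

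\subsection*{Proof of Proposition~\ref{prop:nonadaptive}}

Under a non-adaptive policy the observations are conditionally independent given $X$. By (F1), $I(X;Y^N)\le\sum_nI(Z_n;Y_n)\le N\varphi^0$.

Conversely, let $u_1,\ldots,u_k$ attain $\varphi^0$. At stage $n$, split each cell of the common refinement of the earlier partitions into $K$ parts whose prior probabilities for object $i$ are in the proportions $u_i$. This is possible because the priors have densities. For separated objects we do it on each support, and for identical objects one partition serves them all. The vectors $Z_1,\ldots,Z_N$ are then independent with law $u_1\otimes\cdots\otimes u_k$, so $I(X;Y^N)=N\varphi^0$. \qed

\subsection*{Proof of Proposition~\ref{prop:cutset}}

Fix a policy and let $t_a=E_A[I(X_A;Y^N\mid X_{A^c})]$, where $|A|=a$. By the chain rule and the independence of the locations, $t_a-t_{a-1}$ is the average of $I(X_i;Y^N,X_B)$ over sets $B$ of size $k-a$ and indices $i\notin B$. This average is nonincreasing in $a$. Since $t_0=0$, we get $t_a\ge(a/k)t_k=(a/k)I(X;Y^N)$.

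Given $Y^{n-1}$, the labels $Z_{n,A^c}$ are a function of $X_{A^c}$. Hence, by (F2),
\[
I(X_A;Y^N\mid X_{A^c})=\sum_nI(Z_n;Y_n\mid Y^{n-1},X_{A^c})\le\sum_nI(Z_n;Y_n\mid Y^{n-1},Z_{n,A^c}).
\]
So $t_a\le\sum_nE[\varphi_a(u^{n})]$, where $u^{n}$ is the conditional law of $Z_n$ given $Y^{n-1}$. Multiplying by $w_a$ and summing over $a$ proves the first claim.

For the second claim take only $a=1$. Given the values of $k-1$ labels, $Z$ has a product distribution. Hence $\varphi_1(u)\le\varphi^0$ for separated objects. \qed

\subsection*{Proof of Proposition~\ref{prop:kappa}}

Let $\Psi(u)=\sum_i\mathcal H(u_i)-\kappa\mathcal H(u)$, where $\mathcal H$ is the Shannon entropy, and let $\check\Psi$ be the lower convex envelope of $\Psi$. If $u^U$ denotes the conditional law of $Z$ given $U$, then
\begin{equation}\label{eq:gap}
\sum_iI(Z_i;U)-\kappa I(Z;U)=\Psi(u)-E[\Psi(u^U)].
\end{equation}
By Jensen's inequality and Carath\'eodory's theorem, the maximum of \eqref{eq:gap} over $U$ is $\Psi(u)-\check\Psi(u)\ge0$. It is attained by some $U$ with at most $K^k+1$ values. In particular, $u$ is $\kappa$-independent exactly when $\Psi(u)=\check\Psi(u)$. For a maximizing $U$,
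\[
\check\Psi(u)=E[\Psi(u^U)]\ge E[\check\Psi(u^U)]\ge\check\Psi(u),
\]
so $u^U$ is $\kappa$-independent almost surely. The channels from $[K]^k$ to $[K^k+1]$ form a compact set, and \eqref{eq:gap} is jointly continuous in $u$ and the channel. A maximizing channel can therefore be chosen as a Borel function of $u$ \cite[Proposition 7.33]{BS}.

Fix a policy. Define additional observations $U_n$ recursively, with $\mathcal D_n=(U_1,Y_1,\ldots,U_n,Y_n)$. Given $\mathcal D_{n-1}$, compute the conditional law of $Z_n$, and obtain $U_n$ by passing $Z_n$ through the corresponding maximizing channel, using fresh randomness. The policy does not use the $U_n$, so the law of $(X,Y^N)$ is unchanged. Put
\[
\alpha=\sum_{n=1}^NI(Z_n;U_n\mid\mathcal D_{n-1}),\qquad \beta=\sum_{n=1}^NI(Z_n;Y_n\mid\mathcal D_{n-1},U_n).
\]
Both are finite, and $I(X;\mathcal D_N)=\alpha+\beta$ by the chain rule. The law of $Z_n$ given $(\mathcal D_{n-1},U_n)$ is $\kappa$-independent. Hence $\beta/N$ is at most the supremum in the statement.

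The locations are independent, $Z_{n,i}$ is a function of $(X_i,\mathcal D_{n-1})$, and \eqref{eq:gap} is nonnegative for the chosen channels. Therefore
\[
\alpha+\beta\ge\sum_iI(X_i;\mathcal D_N)\ge\sum_n\sum_iI(Z_{n,i};U_n\mid\mathcal D_{n-1})\ge\kappa\alpha .
\]
Thus $\alpha\le\beta/(\kappa-1)$, and $I(X;Y^N)\le\alpha+\beta\le\kappa\beta/(\kappa-1)$. \qed

\subsection*{Proof of Lemma~\ref{lem:reference}}

Let $Z_1^*,\ldots,Z_k^*$ be independent. For separated objects, give $Z_i^*$ the law $\tilde u_i$. For identical objects, give each of them the law $k^{-1}\sum_j\tilde u_j$. Put $V_i^*=v_i(Z_i^*)$ and $S^*=\sum_iV_i^*$. By the definition of $\varphi^0$, then (F4), then (F3),
\[
\varphi^0\ge J_W(S^*)=\sum_iJ_{W+V_1^*+\cdots+V_{i-1}^*}(V_i^*)\ge\sum_iJ_{W^*}(V_i^*).
\]
Recall that $J$ depends only on the two marginal laws. For separated objects the last sum equals $\sum_i\delta_i$. For identical objects it is at least $\sum_i\delta_i$, because mutual information is concave in the input law. Finally, by (F4),
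\[
J_W(S)\le J_W(S+S^*)=J_{W^*}(S)+J_W(S^*)\le J_{W^*}(S)+\varphi^0.
\]
This proves the lemma. \qed

\subsection*{Proof of Proposition~\ref{prop:divisible}}

Add independent dummy objects with signature $0$, if necessary, so that $k=cm$ for an integer $m$. They do not affect the observations, and Proposition~\ref{prop:cutset} still applies. Fix an operating point $u$. Apply Lemma~\ref{lem:reference} to the marginals of the original objects, and note that $\delta_i=0$ for the dummy objects.

For disjoint sets $A,B\subseteq[k]$ define
\[
G(A|B)=I(Z;\,S_A+W\mid Z_B),\qquad \Phi(A|B)=I(Z,S^*;\,S_A+S^*+W+W'\mid Z_B).
\]
The hypothesis and (F4), applied for each value of $Z_B$, give $G(A|B)\le c\,\Phi(A|B)$. Also $\Phi(\emptyset|B)=J_{W+W'}(S^*)\le\varphi^0$. By (F2), $\Phi(A|B)$ does not increase when $B$ grows.

Let $i\notin A\cup B$, and write $T=(V_i+S^*+W')+(S_A+W)$. By the chain rule,
\[
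\Phi(A+i|B)=I(Z_i;T\mid Z_B)+\Phi(A|B+i).
\]
The two summands of $T$ are conditionally independent given $(Z_i,Z_B)$. So (F1) and (F2) give
\[
I(Z_i;T\mid Z_B)\le\delta_i+I(Z_i;S_A+W\mid Z_B)=\delta_i+G(A|B)-G(A|B+i).
\]
Let $G_{a,g}$ and $\Phi_{a,g}$ be the averages over disjoint $A,B$ with $|A|=a$ and $|A|+|B|=g$. Averaging the last two displays, we obtain for $0\le a\le g\le k-1$
\begin{equation}\label{eq:local}
(\Phi_{a+1,g+1}-\Phi_{a,g+1})+(G_{a,g+1}-G_{a,g})\le\varphi^0/k .
\end{equation}

Sum \eqref{eq:local} over the pairs with $0\le a\le m-1$ and $ca\le g\le k-1$. There are $k(m+1)/2$ such pairs. The second differences telescope in $g$. Since $G_{0,g}=0$ and $cm=k$, their sum is
\[
\sum_{a=1}^m(G_{a,k}-G_{a,ca}).
\]
The first differences telescope in $a$, and their sum is
\[
\sum_{g=1}^k\big(\Phi_{\lceil g/c\rceil,g}-\Phi_{0,g}\big)\ \ge\ \sum_{a=1}^mc\,\Phi_{a,ca}-k\varphi^0\ \ge\ \sum_{a=1}^mG_{a,ca}-k\varphi^0 .
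\]
The terms $G_{a,ca}$ cancel. As $G_{a,k}=\varphi_a(u)$, every operating point satisfies
\[
\sum_{a=1}^m\varphi_a(u)\le\Big(k+\frac{m+1}2\Big)\varphi^0 .
\]
Now use Proposition~\ref{prop:cutset} with $w_1=\cdots=w_m=1$ and all other weights zero. Since $\sum_{a\le m}a/k=(m+1)/(2c)$,
\[
\varphi^*\le\frac{2c}{m+1}\Big(cm+\frac{m+1}2\Big)\varphi^0\le c(2c+1)\varphi^0 .
\]
This proves the proposition. \qed

\subsection*{Proof of Proposition~\ref{prop:weak}}

Write $\lambda=\kappa-1=1/(L+1)$. Apply Lemma~\ref{lem:reference} with
\[
\tilde u_i(z)=\frac12u_i(z)+\frac1{2K}\quad\text{in case (ii)},\qquad \tilde u_i=u_i\quad\text{in case (i)}.
\]
For $A\subseteq[k]$ put $T_A=S_A+W^*$ and $F(A)=I(Z;T_A)$. Let $F_j$ be the average of $F(A)$ over sets of size $j$. Then $F_0=0$, and by the lemma
\begin{equation}\label{eq:top}
\varphi(u)\le\varphi^0+F_k .
\end{equation}
If $i\notin A$, then $T_{A+i}$ and $T_A$ differ by a function of $Z_i$. Hence $I(Z;T_{A+i}\mid Z_i)=I(Z;T_A\mid Z_i)$, and the chain rule gives
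\begin{equation}\label{eq:increment}
F(A+i)-F(A)=I(Z_i;T_{A+i})-I(Z_i;T_A).
\end{equation}

\emph{Step 1: growth from $m$ objects to $k$ objects.}
Drop the last term of \eqref{eq:increment}, and average over $|A|=j\ge1$ and $i\notin A$. For each set $B$ of size $j+1$, $\kappa$-independence gives $\sum_{i\in B}I(Z_i;T_B)\le\kappa F(B)$. Therefore $F_{j+1}-F_j\le\kappa F_{j+1}/(j+1)$. Rearranging, and then using Bernoulli's inequality,
\[
\frac{F_{j+1}}{j+1}\le\Big(1-\frac\lambda j\Big)^{-1}\frac{F_j}j\le(1-\lambda)^{-1/j}\,\frac{F_j}j .
\]
For $1\le m\le k$ we have $\sum_{j=m}^{k-1}1/j\le\ln\frac{2k-1}{2m-1}\le\ln(2k/m)$. Also $(1-\lambda)^{-L}=(1+1/L)^L\le e$. Consequently
\begin{equation}\label{eq:growth}
F_k\le e\,\frac km\,F_m\qquad\text{whenever }\ln(2k/m)\le L .
\end{equation}
In case (i), take $m=1$. Then $kF_1=\sum_i\delta_i\le\varphi^0$, so \eqref{eq:top} and \eqref{eq:growth} prove the claim. The remaining steps treat case (ii).

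\emph{Step 2: a change of measure.}
Let $P,P',Q$ be probability measures with $r=dP'/dQ\le R$, where $R\ge1$, and let $s>0$. We use the following weak triangle inequality for the Kullback--Leibler divergence:
\begin{equation}\label{eq:triangle}
D(P\|Q)\le(1+1/s)\,D(P\|P')+(1+s)R^s\,D(P'\|Q).
\end{equation}
To prove it, assume that $D(P\|P')<\infty$. Then $D(P\|Q)=D(P\|P')+E_P[\ln r]$. By the variational formula for the divergence,
\[
sE_P[\ln r]-D(P\|P')\le\ln E_{P'}[r^s]\le E_Q\big[r^{1+s}-1-(1+s)(r-1)\big].
\]
For $0\le r\le R$,
\[
r^{1+s}-1-(1+s)(r-1)\le s(1+s)R^s\,(r\ln r-r+1),
\]
because both sides and their first derivatives vanish at $r=1$, and the second derivatives are ordered. Since $E_Q[r\ln r-r+1]=D(P'\|Q)$, this gives \eqref{eq:triangle}.

\emph{Step 3: small sets of objects.}
Fix $A$ and $i\notin A$. Let $P_z$ be the law of $T_{A+i}$ given $Z_i=z$. Let $P'_z$ be the unconditional law of $T_A$ translated by $v_i(z)$, and put $Q=\sum_z\tilde u_i(z)P'_z$. Then $dP_z'/dQ\le2K$. Translation preserves divergences, so
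\[
\sum_zu_i(z)D(P_z\|P'_z)=I(Z_i;T_A).
\]
Moreover $u_i\le2\tilde u_i$, and $T_A$ is $W^*$ plus an independent variable. Hence, by (F3),
\[
\sum_zu_i(z)D(P'_z\|Q)\le2J_{T_A}(v_i(\tilde Z_i))\le2\delta_i .
\]
We have $I(Z_i;T_{A+i})\le\sum_zu_i(z)D(P_z\|Q)$. So \eqref{eq:increment} and \eqref{eq:triangle} give
\[
F(A+i)-F(A)\le b\,\delta_i+\frac1sI(Z_i;T_A),\qquad b=2(1+s)(2K)^s .
\]
By $\kappa$-independence, $\sum_{i\notin A}I(Z_i;T_A)\le\kappa F(A)$. Averaging over $|A|=j$ and $i\notin A$ yields
\begin{equation}\label{eq:small}
F_{j+1}\le\Big(1+\frac{\kappa}{s(k-j)}\Big)F_j+\frac{b\,\varphi^0}k .
\end{equation}

Choose $s=1/(4\ln2K)$ and $m=\lceil sk/8\rceil$. For $j\le m-1$ we have $k-j\ge k/2$. As $\kappa\le2$, the factor in \eqref{eq:small} is then at most $1+4/(sk)$. Since $F_0=0$ and $m-1<sk/8$,
\[
\frac km\,F_m\le b\,e^{1/2}\varphi^0\le2\Big(1+\frac1{4\ln4}\Big)e^{3/4}\varphi^0\le5\varphi^0 .
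\]
Finally $\ln(2k/m)\le\ln(16/s)=L$. So \eqref{eq:top} and \eqref{eq:growth} give $\varphi(u)\le(1+5e)\varphi^0$. \qed

\subsection*{Proof of Proposition~\ref{prop:uniform}}

Identify the labels with $\mathbb Z_K$, and let $Z\sim u$. Let $\xi$ be uniform on $\mathbb Z_K^k$ and independent of $(Z,W)$. Put
\[
A=\{i:\xi_i=0\},\qquad \tilde S=\sum_iv_i(Z_i+\xi_i).
\]
Given $(\xi,Z_{A^c})$, the sums $\tilde S$ and $S_{[k]}$ differ by a constant. Also, $Z+\xi$ is uniform. With $w_a=P(|A|=a)$, fact (F2) gives
\[
\sum_aw_a\varphi_a(u)=I(\tilde S;\tilde S+W\mid\xi,Z_{A^c})\le J_W(\tilde S)=\varphi(u^{\rm unif}).
\]
Since $\sum_aw_a\,a/k=1/K$, the claim follows from Proposition~\ref{prop:cutset}. \qed

\subsection*{Proof of Proposition~\ref{prop:two}}

The ratio is at most $2$ by Proposition~\ref{prop:cutset}. For the lower bound, let $q$ be large and take $\mathbb G=\mathbb Z_q\times\mathbb Z^q$. The labels are pairs $(x,y)\in\mathbb Z_q^2$. Their signature is $(x,e_y)$, where $e_y$ is a unit vector of $\mathbb Z^q$. The noise is $(0,B)$, where $B$ has independent Bernoulli coordinates with mean $p=1/\ln q$.

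Let $Q$ be the equal mixture of the laws of $B$ and $B+e_{y'}$, where $y'$ is uniform and independent of $B$. Fix $y$, and consider the likelihood ratio of the law of $B+e_y$ with respect to $Q$. It is at most $2/p$ on the event $B_y=0$, and it is always at most $2q$. Hence
\[
J_B(e_y)\le\ln(2/p)+p\ln2q=O(\ln\ln q)
\]
for every distribution of $y$. By (F1), (F3) and (F4), $\varphi^0\le\ln q+O(\ln\ln q)$.

Because $X_i$ has a density, there are functions $d_{1,i},d_{2,i},\ldots$ of $X_i$ that are independent and uniform on $\mathbb Z_q$. At stage $n$, let the first component of the label of object $i$ be $d_{n,i}$. This reveals $\sigma_n=d_{n,1}+d_{n,2}$. For $n\ge2$, let the second components be $d_{n-1,1}$ and $\sigma_{n-1}-d_{n-1,2}$. They are equal, and their common value is the only coordinate at which the observation in $\mathbb Z^q$ is at least $2$. So both $d_{n-1,1}$ and $d_{n-1,2}$ become known. Hence $\varphi^*\ge2\ln q$, and we let $q\to\infty$. \qed

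\subsection*{Proof of Corollary~\ref{cor:team}}

The team is an additive sensor on the product group, with $\varphi^0=\sum_m\varphi^{(m)0}$. Its noise is zero if all the noises are zero, and Gaussian if they are all Gaussian. So the factors $3$, $10$ and $4\ln k+10$ follow directly from Theorem~\ref{thm:main}.

For the other two factors, duplicate labels if necessary so that each sensor has $K$ of them. Let $u$ be an operating point of the team, and let $u^{(m)}$ be the law of the labels $Z^{(m)}$ of sensor $m$. By (F1) and (F2),
\[
\varphi(u)\le\sum_m\varphi^{(m)}(u^{(m)}),\qquad \varphi_a(u)\le\sum_m\varphi_a^{(m)}(u^{(m)}).
\]
The second inequality and the proof of Proposition~\ref{prop:uniform} give the factor $K$. If $u$ is $\kappa$-independent, then so is $u^{(m)}$. Indeed, for $U$ generated from $Z^{(m)}$,
\[
\sum_iI(Z_i^{(m)};U)\le\sum_iI(Z_i;U)\le\kappa I(Z;U)=\kappa I(Z^{(m)};U).
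\]
The first inequality and Propositions~\ref{prop:kappa} and~\ref{prop:weak}(ii) now give the last factor. \qed

\subsection*{Proof of Theorem~\ref{thm:general}}

The upper bound follows from Proposition~\ref{prop:cutset} and $\varphi^0=\sum_m\varphi^{(m)0}\le\sum_m\varphi^{(m)*}$. For the example, fix $s\in(0,1)$ and let $q\to\infty$ with $k$ and $s$ fixed. Both sensors use labels in $\mathbb Z_q$. Put $\epsilon=q^{-ks}$.

\emph{Step 1: a sparse set of patterns.}
Let $\mathcal C\subseteq\mathbb Z_q^k$ contain each point independently with probability $\epsilon$. A \emph{box} is a set $B=B_1\times\cdots\times B_k$, and there are at most $2^{kq}$ boxes. Since $E[2^{|B\cap\mathcal C|}]\le e^{\epsilon|B|}$, Markov's inequality gives
\[
P\big(|B\cap\mathcal C|\ge2\epsilon|B|+2kq\big)\le4^{-kq}.
\]
Also $|\mathcal C|\ge\epsilon q^k/2$ with probability tending to one. So for large $q$ we can fix $\mathcal C$ such that $|\mathcal C|\ge\epsilon q^k/2$ and $|B\cap\mathcal C|\le2\epsilon|B|+2kq$ for all boxes. Treating the cases $|B|\le2kq$ and $|B|>2kq$ separately, we get for every nonempty box
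\begin{equation}\label{eq:box}
|B\cap\mathcal C|\,|B|^{s-1}\le2+(2kq)^s .
\end{equation}

Let $\mu$ be a distribution on $\mathbb Z_q$, with masses $\mu_1\ge\cdots\ge\mu_q$ and $\mu_{q+1}=0$. Let $E_j$ consist of its $j$ most likely points. Then
\[
\mu(\cdot)^{1-s}=\sum_{j=1}^qc_j\,|E_j|^{s-1}\,\mathbf 1_{E_j}(\cdot),\qquad c_j=(\mu_j^{1-s}-\mu_{j+1}^{1-s})\,j^{1-s}\ge0 .
\]
Sum by parts, and use $\mu_j\le1/j$ and $j^{1-s}-(j-1)^{1-s}\le j^{-s}$. This gives $\sum_jc_j\le\sum_j1/j\le1+\ln q$. Applying this decomposition in each coordinate and using \eqref{eq:box}, we see that every product distribution $\nu$ satisfies
\begin{equation}\label{eq:lambda}
\sum_{z\in\mathcal C}\nu(z)^{1-s}\le\Lambda:=(1+\ln q)^k\big(2+(2kq)^s\big).
\end{equation}

\emph{Step 2: the first sensor.}
It reports $z$ if the label vector $z$ lies in $\mathcal C$, and a symbol $*$ otherwise. Fix a policy that uses this sensor alone, defined arbitrarily on impossible histories. For a history $y^n$, consider the locations $x$ with the following property: for each $t\le n$ with $y_t\ne*$, the label vector of $x$ in the mode chosen after $y^{t-1}$ is $y_t$. These locations form a product set that contains the event $\{Y^n=y^n\}$. Let $\rho(y^n)$ be its prior probability.

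Then $\rho(y^n,*)=\rho(y^n)$. For $z\in\mathcal C$ we have $\rho(y^n,z)=\rho(y^n)\nu(z)$, where $\nu$ is a product distribution that depends on $y^n$. By \eqref{eq:lambda} and induction, $\sum_{y^N}\rho(y^N)^{1-s}\le(1+\Lambda)^N$. Jensen's inequality gives
\[
I(X;Y^N)\le\mathcal H(Y^N)\le\frac1s\ln\sum_{y^N}P(Y^N=y^N)^{1-s}\le\frac Ns\ln(1+\Lambda).
\]
Hence $\varphi^{(1)*}\le(1+o(1))\ln q$.

\emph{Step 3: the second sensor.}
Let $R=\lceil2\epsilon^{-1}k\ln q\rceil+1$, and choose $r_1,\ldots,r_R$ independently and uniformly in $\mathbb Z_q^k$. For a fixed $z$, the probability that no $z+r_j$ lies in $\mathcal C$ is at most $(1-\epsilon/2)^R<q^{-k}$. So we can fix the $r_j$ such that every $z$ has an index $j(z)$ with $z+r_{j(z)}\in\mathcal C$. The second sensor reports $j(z)$. Thus $\varphi^{(2)*}\le\ln R=(ks+o(1))\ln q$.

\emph{Step 4: the team.}
Let $d_n=(d_{n,1},\ldots,d_{n,k})$ be independent uniform digits of the locations, as in the proof of Proposition~\ref{prop:two}. At stage $n$, give the second sensor the labels $d_n$. For $n\ge2$, give the first sensor the labels $d_{n-1}+r_{j(d_{n-1})}$. This is an admissible mode, because $j(d_{n-1})$ has been observed and the objects are separated. These labels lie in $\mathcal C$, so the first sensor reveals $d_{n-1}$. Therefore $\varphi^*\ge k\ln q$, which also gives $\varphi^0\ge\ln q>0$. Altogether,
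\[
\frac{\varphi^*}{\varphi^0}\ge\frac{\varphi^*}{\varphi^{(1)*}+\varphi^{(2)*}}\ge\frac k{1+ks+o(1)} .
\]
Taking $s$ small and then $q$ large completes the proof. \qed

\end{document}
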